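# Cube-Root Logarithmic Excitation: The Exact Limit of One-Gradient Continual Learning on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Liu, Liu and Zhang (2025) showed that a continual learner using one gradient per sample recovers a common minimizer after $m$ tasks with squared error $O(\log m/\lambda_{\min}(m))$. Here $\lambda_{\min}(m)$ is the smallest eigenvalue of the accumulated Gram matrix. The logarithm is usually explained by feedback from the noise to the features, and least squares does not pay it when the features are exogenous.

We determine how much of it can be removed for nonlinear losses with exogenous features. For the recursion of Zhu et al., none can. Over all learners that use one gradient per sample, the minimax squared error is of order $(\log m)^{1/3}/\lambda_{\min}(m)$, and the minimax excess forgetting is of order $(\log m)^{1/3}/m$. The lower bounds allow unlimited memory. Consistency is decided by an integral test, with boundary at $\lambda_{\min}(m)\asymp(\log m)^{1/3}(\log\log m)^{-2/3}$. A second gradient per sample removes the logarithm entirely.

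## 1. Introduction

A continual learner must extract what it needs from a task before the task is gone. For the square loss this is easy, since one gradient of a sample's loss determines that loss up to a constant. For other losses a gradient describes the sample only near the point where it was taken, and that point is chosen before later tasks reveal where the minimizer lies. This paper measures the cost of that early choice.

**Related Works.** Much of the theory of continual learning concerns linear regression (e.g., Evron et al., 2022). Zhu et al. (2025) allow non-i.i.d. data and any loss whose curvature is bounded above and, in conditional mean, below. With one sample per task, their learner is

$$
w_t=\Pi_{Q_t}\big[w_{t-1}-Q_t^{-1}x_t\,g_1(x_t^\top w_{t-1},y_t)\big],\qquad Q_t=Q_{t-1}+\mu^2x_tx_t^\top,\quad Q_0=I, \tag{1}
$$

where $g_1$ is the derivative of the loss. They obtain squared error $O(\log m/\lambda_{\min}(m))$ and excess forgetting $O(\sqrt{\log m/m})$ almost surely. Related recursions appear in online optimization (Hazan et al., 2007) and in identification from binary observations (Zhang et al., 2022). More recently, Peng et al. (2026) gave recovery guarantees for replay and distillation on dependent nonlinear tasks. Yu et al. (2025) studied stochastic root finding for a single unknown response function.

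For least squares, $\log m=o(\lambda_{\min}(m))$ is the consistency condition of Lai and Wei (1982) for bounded adaptive features. Khamaru et al. (2021) prove minimax lower bounds in that adaptive setting. For deterministic features and martingale difference noise of bounded variance, $\lambda_{\min}(m)\to\infty$ is enough (Lai, Robbins and Wei, 1979). Chen et al. (1999) give parallel results for batch quasi-likelihood estimators.

**Limitations of Existing Work.** First, the evidence that the condition of Zhu et al. is the weakest possible is the Lai–Wei counterexample, in which the features react to past noise. It does not cover a task stream that is fixed in advance.

Second, the fixed-design results above use either the square loss or all the raw data. They do not say what a learner like (1) can achieve.

Third, we know of no lower bound for forgetting in this model.

**Contributions.** All of our results are for deterministic features.

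- We show that the error bound of Zhu et al. is tight for recursion (1), already for linear observations, bounded noise and one real-analytic loss.
- We prove that every learner using one gradient per sample loses a factor $(\log m)^{1/3}$, in both estimation and forgetting. We construct a learner that loses no more.
- We find the exact excitation needed for consistency with one gradient. With two gradients, $\lambda_{\min}(m)\to\infty$ suffices.

Section 2 gives the model and the algorithms, Section 3 the results, and Section 4 their scope. All proofs are in the Appendix.

## 2. Problem Formulation

**Basic Notations.** For a positive definite $Q$, let $\|v\|_Q=(v^\top Qv)^{1/2}$. Let $\mathcal H$ be the closed unit ball of $\mathbb R^d$, and let $\Pi_Q$ be the projection onto $\mathcal H$ in the norm $\|\cdot\|_Q$. We put

$$
V_m=I+\sum_{t\le m}x_tx_t^\top,\qquad \lambda_{\min}(m)=\lambda_{\min}(V_m),\qquad \widetilde w_m=w_m-w^*.
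$$

The symbol $O_P$ means bounded in probability. Positive constants $c,C$ may change from line to line. In upper bounds they depend only on $d$ and the constants in the assumptions, unless stated otherwise.

**General Model Description.** Task $t$ consists of a feature $x_t\ne0$ and an output $y_t$. Its loss is $\mathcal L(x_t^\top w,y_t)$, with derivatives $g_1,g_2$ in the first argument. Tasks with several samples are covered by listing the samples in order, so that $m$ counts samples.

Let $\mathcal F_t$ contain everything that precedes task $t$, including the learner's earlier random choices. The learner's fresh randomness at stage $t$ is independent of $(\mathcal F_t,y_t)$. Write

$$
\theta_t=x_t^\top w^*,\qquad G_t(\xi)=g_1(\xi,y_t),\qquad h_t(\xi)=\mathbb E[G_t(\xi)\mid\mathcal F_t].
$$

**Assumption 1.** The features are deterministic, $\|x_t\|\le2$, and $w^*\in\mathcal H$.

**Assumption 2.** There are known constants $0<\underline\mu\le\bar\mu$ and $\sigma$ such that $h_t(\theta_t)=0$ and, for $\xi\in[-2,2]$,

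$$
\underline\mu(\xi-\theta_t)^2\le(\xi-\theta_t)h_t(\xi)\le\bar\mu(\xi-\theta_t)^2,\qquad \mathbb E[G_t(\xi)^2\mid\mathcal F_t]\le\sigma^2 .
$$

**Remark 1.** The conditions on $h_t$ follow from Assumption 2 of Zhu et al. We add an explicit variance bound. The outputs may be dependent, and their laws may change with $t$.

**Performance Metric.** We study the estimation error $\|\widetilde w_m\|$ and the excess forgetting of Zhu et al.,

$$
F_m-\mathcal L_m^*=\frac1m\sum_{t\le m}\big[\mathcal L(x_t^\top w_m,y_t)-\mathcal L(\theta_t,y_t)\big].
$$

**Definition 1.** A *$k$-gradient learner* accesses $y_t$ only at stage $t$, by evaluating $G_t$ at $k$ real points of its choice. It may randomize, and its memory and computation are unrestricted.

Recursion (1) and one-pass stochastic gradient descent are one-gradient learners. In our lower bounds the learner may also know the loss, the horizon and all future features.

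### 2.1 Case A: Continual Learning with One Gradient per Sample

Our learners build an unbiased estimate of the joint training loss, up to an additive constant. They minimize it by a coarse-to-fine search over nets, in the style of Neykov (2023).

Let $A=(4+(\bar\mu+8)/\underline\mu)^{1/2}$. For a deterministic matrix $W\ge I$ and each $j\ge0$, fix a maximal $2^j$-separated subset $N_j$ of $\mathcal H$ in the norm $\|\cdot\|_W$.

> **Search$(\Psi,W)$.** Start from $v_J=0$, where $2^J\ge\|W\|^{1/2}$. For $j=J-1,\dots,0$, let $v_j$ minimize $\Psi$ over $\{w\in N_j:\|w-v_{j+1}\|_W\le3A2^j\}$. Return $v_0$.

> **Algorithm 1 (one gradient per sample).**
>
> *Initialization:* $u_0=0$, $P_0=I$, and deterministic weights $1\ge\omega_1\ge\omega_2\ge\dots>0$.
>
> *For each task $t$:* set
> $$\widetilde P_t=P_{t-1}+x_tx_t^\top,\quad s_t=\|x_t\|_{\widetilde P_t^{-1}},\quad P_t=e^{-s_t^2/(2d)}\widetilde P_t,\quad \hat y_t=x_t^\top u_{t-1},$$
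> and toss a fair coin.
>
> - On heads, set $u_t=\Pi_{\widetilde P_t}[u_{t-1}-\underline\mu^{-1}\widetilde P_t^{-1}x_tG_t(\hat y_t)]$ and $\ell_t\equiv0$.
> - On tails, set $u_t=u_{t-1}$, draw $\xi_t$ from the Cauchy density $p_t(\xi)=\dfrac{s_t}{\pi(s_t^2+(\xi-\hat y_t)^2)}$, and set
> $$\ell_t(w)=\frac{2G_t(\xi_t)}{p_t(\xi_t)}\,\mathbf 1\{-2\le\xi_t\le x_t^\top w\}.$$
>
> *Output:* $w_m=\mathrm{Search}\big(\sum_{t\le m}\omega_t\ell_t,\,W_m\big)$, where $W_m=I+\sum_{t\le m}\omega_tx_tx_t^\top$.

**Remark 2.** The pilot $u_t$ is a version of (1) with a variable forgetting factor (cf. Fortescue et al., 1981). We tie this factor to the leverage $s_t^2$, which makes the pilot's prediction error $O(s_t)$ in root mean square at every stage. Dividing by the density of a random threshold is a known device (cf. Lewbel, 2000). The resulting criterion is a step function, which leads to cube-root behavior as in Kim and Pollard (1990).

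### 2.2 Case B: Continual Learning with Two Gradients per Sample

**Assumption 3.** For $\xi,\xi'\in[-2,2]$, we have $\mathbb E[(G_t(\xi)-G_t(\xi'))^2\mid\mathcal F_t]\le\sigma^2(\xi-\xi')^2$.

This holds whenever $|g_2|\le\sigma$. Two evaluations on the same sample then cancel most of the noise, as in two-point bandit optimization (Agarwal et al., 2010).

> **Algorithm 2 (two gradients per sample).**
>
> *Initialization:* $w_0=0$.
>
> *For each task $t$:* let $\hat y_t=x_t^\top w_{t-1}$, draw $\xi_t$ uniformly from $[-2,2]$, and set
> $$\ell_t(w)=G_t(\hat y_t)\,x_t^\top w+4\big(G_t(\xi_t)-G_t(\hat y_t)\big)\mathbf 1\{\xi_t\le x_t^\top w\},\qquad w_t=\mathrm{Search}\Big(\sum_{i\le t}\ell_i,\,V_t\Big).$$

## 3. Main Results

### 3.1 Sharp Convergence Results for Case A

We begin with recursion (1) itself.

**Theorem 1.** *Let $d=2$, $w^*=0$ and $\mathcal L(\xi,y)=\frac12(\xi-y)^2-\frac12\cos(\xi-y)$, so that $\frac12\le g_2\le\frac32$. Fix $p\ge0$, $\mu^2\in(0,\frac12)$ and $w_0\in\mathcal H$. There are features with $\lambda_{\min}(m)\asymp(\log m)^{1+2p}$ and outputs $y_t=x_t^\top w^*+z_t$, with bounded martingale difference noise, that satisfy Assumptions 1–3 and for which recursion (1) obeys*

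$$
\limsup_{m\to\infty}\frac{\lambda_{\min}(m)}{\log m}\|\widetilde w_m\|^2>0\qquad\text{a.s.}
$$

**Remark 3.** The example also meets the assumptions of Zhu et al. For $p=0$, recursion (1) almost surely fails to converge to $w^*$. Least squares on the same data is strongly consistent, by Lai, Robbins and Wei (1979).

For arbitrary learners we use the following instances. Hiding a minimizer behind a local perturbation is familiar from active learning and oracle complexity (Castro and Nowak, 2008; Ramdas and Singh, 2013). Here the perturbation changes with the task, so that it stays narrower than the learner's current uncertainty.

**Definition 2 (hard instances).** Fix $\kappa\in(0,\frac12]$ and $1\ge a_1\ge a_2\ge\dots>0$. Let $\chi(u)=e^{-u^2/2}$, and let $z_t$ be i.i.d. $\mathcal N(0,1)$. For $|\beta|\le\frac12$ and $0\le\delta\le\frac12$, set

$$
x_t=(1,(-1)^ta_t)^\top,\qquad w^*=(\beta,\delta)^\top,\qquad \tau_t=(-1)^ta_t\delta,
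$$

$$
H_t(\xi)=\xi-\beta-\tau_t\,\chi\big(\kappa(\xi-\beta-\tau_t)/\tau_t\big).
$$

A term $\tau\chi(\cdot/\tau)$ is read as $0$ when $\tau=0$. There are two versions.

- *Smooth version.* The output is the vector $y_t=(\theta_t-\tau_t+z_t,\theta_t,\tau_t)$, and the loss has derivative $g_1(\xi,y)=\xi-y^{(1)}-y^{(3)}\chi(\kappa(\xi-y^{(2)})/y^{(3)})$. Thus $G_t=H_t-z_t$.
- *Absolute-loss version.* The output is the scalar $y_t=H_t^{-1}(z_t)$, and the loss is $|\xi-y|$. Thus $G_t=\operatorname{sign}(H_t-z_t)$.

**Remark 4.** We have $H_t(\theta_t)=0$ and $|H_t'-1|\le\kappa$. Hence both versions satisfy Assumptions 1–2 with absolute constants, and their outputs are independent.

The smooth version also satisfies Assumption 3 and the loss assumption of Zhu et al., with curvature within $\kappa$ of that of the square loss. The absolute-loss version is linear regression with independent median-zero noise, observed through one comparison per sample at a threshold chosen by the learner.

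**Theorem 2.**

*(i) Under Assumptions 1–2, Algorithm 1 with $\omega_t\equiv1$ satisfies, for all $m\ge2$ and $r>0$,*

$$
\mathbb P\big(\|\widetilde w_m\|_{V_m}>r\big)\le C\Big(\frac{\sqrt{\log m}}{r^3}+\frac1r\Big). \tag{2}
$$

*Consequently $\|\widetilde w_m\|^2=O_P\big((\log m)^{1/3}/\lambda_{\min}(m)\big)$. If also $g_2\le\bar\mu$, then $F_m-\mathcal L_m^*\le O_P\big((\log m)^{1/3}/m\big)$.*

*(ii) Fix $\kappa$ and $\varepsilon\in(0,1)$. There is $c>0$ with the following property. For all large $m$ and all $\lambda\in[(\log m)^{1/3},m^{1-\varepsilon}]$, there are features with $\lambda\le\lambda_{\min}(m)\le\lambda+1$ such that every one-gradient learner has a hard instance with*

$$
\mathbb P\Big(\|\widetilde w_m\|^2\ge c\,\frac{(\log m)^{1/3}}{\lambda}\Big)\ge\frac38 .
$$

*This holds for each version. In the smooth version, the same instance has $F_m-\mathcal L_m^*\ge c(\log m)^{1/3}/m$ with probability at least $1/4$.*

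**Remark 5.** The exponent has a simple origin. Task $t$ carries a signal $\tau_t$ about $\delta$, which is visible only within distance $O(|\tau_t|)$ of $\theta_t$. At stage $t$ the learner knows $\beta$ only to accuracy $t^{-1/2}$, so it hits this window with probability $O(|\tau_t|\sqrt t)$. The information collected is therefore of order at most $\sum|\tau_t|^3\sqrt t$, in place of $\sum\tau_t^2$. Later tasks locate the window, but by then the sample is gone.

Algorithm 1 stores one record per sample. If the horizon is known, polynomial summaries (cf. Huggins et al., 2017) avoid this.

**Proposition 1.** *Under Assumptions 1–2, for a known horizon $m$, there is a one-gradient learner that carries only $O((\log m)^{18d})$ real numbers from task to task and satisfies (2) up to an additive $o(1)$, uniformly in $r$.*

We next identify the excitation needed for consistency. Call $\phi:[0,\infty)\to[0,\infty)$ a *profile* if it is concave and continuously differentiable, with $\phi(0)=0$ and $0<\phi'\le1$. Put

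$$
\mathcal I_m=\sum_{t\le m}\frac{\phi'(\log t)^{3/2}}t .
$$

Then $\mathcal I_m\to\infty$ if and only if $\int_0^\infty\phi'(s)^{3/2}\,ds=\infty$.

**Theorem 3.** *Let $\phi$ be a profile. Constants may depend on $\phi$, $c_0$ and $\kappa$.*

*(i) Suppose that Assumptions 1–2 hold and $\lambda_{\min}(t)\ge c_0\phi(\log t)$ for all $t$, where $c_0>0$. Algorithm 1 with $\omega_t=\phi'(\log t)^{1/2}$ satisfies $\|\widetilde w_m\|=O_P(\mathcal I_m^{-1/3})$. If $\mathcal I_m\to\infty$ and the output is refreshed only when $\mathcal I_m$ first reaches each power of two, then*

$$
\|\widetilde w_m\|^2=O\big(\mathcal I_m^{-2/3}\log\mathcal I_m\big)\qquad\text{a.s.}
$$

*(ii) There are features with $\phi(\log t)\le\lambda_{\min}(t)\le\phi(\log t)+2$ for all $t$ on which the following holds, for each version and every one-gradient learner. For each $m$, some hard instance has $\|\widetilde w_m\|\ge c\,\mathcal I_m^{-1/3}$ with probability at least $3/8$. If $\sup_m\mathcal I_m<\infty$, there is a hard instance on which $w_m$ does not converge to $w^*$ in probability.*

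**Remark 6.** Thus a profile guarantees that consistent one-gradient learning is possible exactly when

$$
\int_0^\infty\phi'(s)^{3/2}\,ds=\infty .
$$

For excitation of order $(\log m)^{1/3}(\log\log m)^{-a}$, this means $a\le2/3$. For excitation $(\log m)^\gamma$ with $1/3<\gamma\le1$, the bound of Zhu et al. does not tend to zero. Theorem 3 gives squared error $O((\log m)^{1/3-\gamma}\log\log m)$ almost surely.

### 3.2 Sharp Convergence Results for Case B

**Theorem 4.** *Under Assumptions 1–3, Algorithm 2 satisfies $\mathbb P(\|\widetilde w_m\|_{V_m}>r)\le C/r^2$ for all $m$ and $r>0$. Hence $\|\widetilde w_m\|^2=O_P(1/\lambda_{\min}(m))$. If $g_2\le\bar\mu$, then $F_m-\mathcal L_m^*\le O_P(1/m)$. If $\lambda_{\min}(m)\to\infty$, refreshing the reported estimate only when $\lambda_{\min}(m)$ first reaches each power of two gives almost sure convergence.*

**Remark 7.** The condition $\lambda_{\min}(m)\to\infty$ is necessary even for fully observed Gaussian linear regression. Theorem 4 applies to the smooth hard instances, so the factor $(\log m)^{1/3}$ is caused by the restriction to one gradient.

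## 4. Concluding Remarks

On exogenous task streams, the worst-case factor multiplying $1/\lambda_{\min}(m)$ is $\log m$ for recursion (1), $(\log m)^{1/3}$ for the best one-gradient learner, and a constant with two gradients.

The bounds in Theorems 2(ii) and 3(ii) are oracle bounds over a class in which the mean gradient is unknown and may change between tasks. They do not apply to a fully specified model such as logistic regression. The matching rates hold in probability, while the consistency threshold is exact for almost sure convergence as well. Our constants and search time are exponential in $d$. We leave open whether the optimal rate can be reached with the $O(d^2)$ memory of recursion (1).

## References

- A. Agarwal, O. Dekel, L. Xiao (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*.
- R. Castro, R. Nowak (2008). Minimax bounds for active learning. *IEEE Trans. Inf. Theory* 54.
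- K. Chen, I. Hu, Z. Ying (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *Ann. Statist.* 27.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- T. Fortescue, L. Kershenbaum, B. Ydstie (1981). Implementation of self-tuning regulators with variable forgetting factors. *Automatica* 17.
- E. Hazan, A. Agarwal, S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- J. Huggins, R. Adams, T. Broderick (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.
- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- J. Kim, D. Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18.
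- T. L. Lai, H. Robbins, C. Z. Wei (1979). Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal.* 9.
- T. L. Lai, C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- A. Lewbel (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics* 97.
- M. Neykov (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory* 69.
- L. Peng, U. K. R. Tadipatri, Z. Xu, E. Eaton, R. Vidal (2026). Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578.
- A. Ramdas, A. Singh (2013). Optimal rates for stochastic convex optimization under Tsybakov noise condition. *ICML*.
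- Y. Yu, M. Banerjee, Y. Ritov (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.
- L. Zhang, Y. Zhao, L. Guo (2022). Identification and adaptation with binary-valued observations under non-persistent excitation condition. *Automatica* 138; arXiv:2107.03588.
- F. Zhu, Y. Liu, W. Liu, Z. Zhang (2025). Global convergence of continual learning on non-IID data. arXiv:2503.18511.

## Appendix A. Lower Bounds for One-Gradient Learners

For the features of Definition 2, the off-diagonal entry of $V_m$ is an alternating sum of modulus at most $1$. Hence

$$
\sum_{t\le m}a_t^2\le\lambda_{\min}(m)\le1+\sum_{t\le m}a_t^2 . \tag{3}
$$

A response in the absolute-loss version is the sign of the response in the smooth version. A learner for the former is therefore also a learner for the latter, and it suffices to treat the smooth version.

Draw $\beta$ uniformly from $[-\frac12,\frac12]$. Let $\mathbb P_\delta$ be the joint law of $\beta$, the learner's random seed and the first $m$ responses.

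**Lemma 1.** *Every one-gradient learner satisfies*

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)\le\frac{2\delta^3}\kappa\sum_{t\le m}a_t^3\sqrt t .
$$

*If the right side is at most $1/8$, then*

$$
\mathbb P_0(\|\widetilde w_m\|\ge\delta/2)+\mathbb P_\delta(\|\widetilde w_m\|\ge\delta/2)\ge3/4 . \tag{4}
$$

*Proof.* Let $\xi_t$ be the $t$-th query. Given $\beta$, the seed and the earlier responses, the $t$-th response is Gaussian with variance one. Its mean is $\xi_t-\beta$ under $\mathbb P_0$ and $H_t(\xi_t)$ under $\mathbb P_\delta$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)=\frac12\sum_{t\le m}\tau_t^2\;\mathbb E_0\,\chi^2\big(\kappa(\xi_t-\beta-\tau_t)/\tau_t\big).
$$

Under $\mathbb P_0$, the query $\xi_t$ is a function of the seed and of $\beta+z_1,\dots,\beta+z_{t-1}$. The uniform density of $\beta$ is at most three times the standard Gaussian density. So each expectation is at most three times its value under the prior $\beta\sim\mathcal N(0,1)$.

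Under that prior, $\beta$ given the seed and these $t-1$ observations is Gaussian with variance $1/t$. Its conditional density is at most $\sqrt{t/(2\pi)}$. Since $\int\chi^2(\kappa u/\tau)\,du=\sqrt\pi|\tau|/\kappa$, the $t$-th term is at most $3|\tau_t|^3\sqrt t/(2\sqrt2\,\kappa)$. This proves the first claim.

For the second claim, Pinsker's inequality bounds the total variation distance by $1/4$. Apply this to the event $\{w_{m,2}\ge\delta/2\}$. ∎

**Proof of Theorem 2(ii).** Take $a_t=\eta/\sqrt{t+\lambda}$, with $\eta$ chosen so that $\sum_{t\le m}a_t^2=\lambda$. For large $m$,

$$
\sum_{t\le m}\frac1{t+\lambda}\ge\log\frac{m+\lambda+1}{\lambda+1}\ge\frac\varepsilon2\log m\ge1 .
$$

Hence $a_t\le1$ and $\eta^2\le2\lambda/(\varepsilon\log m)$. The eigenvalue bounds follow from (3). Also

$$
\sum_{t\le m}a_t^3\sqrt t\le\eta\lambda\le\lambda^{3/2}\sqrt{2/(\varepsilon\log m)} .
$$

Set $\delta^2=c_1(\log m)^{1/3}/\lambda$. For small $c_1=c_1(\kappa,\varepsilon)$ we have $\delta\le\frac12$, and (4) applies. One of its two terms is at least $3/8$. That term is an average over $\beta$, so some fixed $\beta$ gives the required instance.

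For forgetting, let $S_m=\sum_{t\le m}x_tG_t(\theta_t)=-\sum_{t\le m}x_tz_t$ and $\rho=\|\widetilde w_m\|_{V_m}$. When $\lambda\ge2$,

$$
\sum_{t\le m}(x_t^\top\widetilde w_m)^2=\rho^2-\|\widetilde w_m\|^2\ge\rho^2/2 .
$$

Taylor's formula with $g_2\ge\frac12$ then gives

$$
m(F_m-\mathcal L_m^*)\ge\rho^2/8-\rho\,\|S_m\|_{V_m^{-1}} .
$$

Since $\mathbb E\|S_m\|_{V_m^{-1}}^2\le2$, this norm exceeds $4$ with probability at most $1/8$. Moreover, $\rho^2\ge\lambda\|\widetilde w_m\|^2\ge c_1(\log m)^{1/3}/4$ with probability at least $3/8$. The claim follows for large $m$. ∎

**Proof of Theorem 3(ii).** Take $a_t^2=\phi(\log(t+1))-\phi(\log t)$. This sequence is nonincreasing because $\phi\circ\log$ is concave, and $a_t^2\le\phi'(\log t)/t\le1$. The eigenvalue bounds follow from (3), and $\sum_{t\le m}a_t^3\sqrt t\le\mathcal I_m$. So (4) holds with $\delta$ a small multiple of $\mathcal I_m^{-1/3}$, which gives the rate.

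If $\sup_m\mathcal I_m<\infty$, one fixed $\delta>0$ satisfies (4) for all $m$. Suppose the learner were consistent in probability on every hard instance. Dominated convergence over $\beta$ would then send both terms of (4) to zero, a contradiction. ∎

## Appendix B. Upper Bounds

For $w\in\mathcal H$, write $\tau_t=x_t^\top(w-w^*)$. Write $e_t=\hat y_t-\theta_t$. Both have modulus at most $4$.

### B.1 The search

Let $T_j=\{w\in N_j:\|w-w^*\|_W\le5A2^j\}$. These sets are deterministic, and comparing volumes gives $|T_j|\le(10A+1)^d$.

**Lemma 2.** *Suppose $\Psi(w)=\Psi_0+\Lambda(w)+Z(w)$, where $\Psi_0$ does not depend on $w$ and, with $\rho=\|w-w^*\|_W$,*

$$
\tfrac12\underline\mu(\rho^2-4)\le\Lambda(w)\le\tfrac12\bar\mu\rho^2 . \tag{5}
$$

*(a) Start the search at any level $J$ from any $v_J\in\mathcal H$ with $\|v_J-w^*\|_W\le A2^J$. Let $k\ge0$. If $|Z|\le2\cdot4^j$ on $T_j$ for all $k\le j<J$, then $\|v_0-w^*\|_W\le4A2^k$.*

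*(b) Suppose $\mathbb EZ(w)^2\le c_1\rho+c_2\rho^2+c_3\rho^3$ for all $w\in\mathcal H$. Given $r\ge4A$, let $k$ be the largest integer with $4A2^k\le r$. Then $|Z|\le4^j$ on $T_j$ for all $j\ge k$, except with probability at most*

$$
C(c_1r^{-3}+c_2r^{-2}+c_3r^{-1}).
$$

*In particular, this expression bounds $\mathbb P(\|v_0-w^*\|_W>r)$ for the default start.*

*Proof.* (a) Suppose $k\le j<J$ and $\|v_{j+1}-w^*\|_W\le A2^{j+1}$. Every candidate at level $j$ then lies in $T_j$. Some $w^\circ\in N_j$ is within $2^j$ of $w^*$, and it is a candidate because $2A+1\le3A$. Hence

$$
\Lambda(v_j)\le\Lambda(w^\circ)+4\cdot4^j\le(\bar\mu/2+4)4^j .
$$

By (5) and the definition of $A$, we get $\|v_j-w^*\|_W\le A2^j$. This induction reaches level $\min(k,J)$. The remaining steps move the point by at most $3A2^k$ in total.

(b) By Chebyshev's inequality and the bound on $|T_j|$, level $j$ fails with probability at most $C(c_18^{-j}+c_24^{-j}+c_32^{-j})$. Sum over $j\ge k$. ∎

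### B.2 The pilot

**Lemma 3.** *In Algorithm 1, the numbers $s_t$ are deterministic, and*

$$
x_t^\top V_t^{-1}x_t\le s_t^2,\qquad \sum_{t\le m}s_t^2\le2d\log(1+4m),\qquad \mathbb Ee_t^2\le Cs_t^2 .
$$

*Proof.* By induction $P_t\le\widetilde P_t\le V_t$, which gives the first claim. The determinant formula for a rank-one update gives

$$
\log\det P_t-\log\det P_{t-1}=-\log(1-s_t^2)-s_t^2/2\ge s_t^2/2 .
$$

Summing and using $\det P_m\le\det V_m\le(1+4m)^d$ gives the second claim.

Let $U_t=\|u_t-w^*\|_{P_t}^2$. Let $g$ equal $G_t(\hat y_t)$ on heads and $0$ on tails. The projection does not increase the distance to $w^*$, so

$$
\|u_t-w^*\|_{\widetilde P_t}^2\le U_{t-1}+e_t^2-2\underline\mu^{-1}e_tg+\underline\mu^{-2}s_t^2g^2 .
$$

We have $\mathbb E[e_tg\mid\mathcal F_t]=e_th_t(\hat y_t)/2\ge\underline\mu e_t^2/2$. Therefore

$$
\mathbb E[U_t\mid\mathcal F_t]\le e^{-s_t^2/(2d)}\big(U_{t-1}+\sigma^2\underline\mu^{-2}s_t^2\big). \tag{6}
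$$

Since $e^{-x}(1+x)\le1$, induction gives $\mathbb EU_t\le\max(1,2d\sigma^2\underline\mu^{-2})$.

Finally, let $q=x_t^\top P_{t-1}^{-1}x_t$. Then $s_t^2=q/(1+q)\ge\frac12\min(1,q)$, so

$$
e_t^2\le\min(16,qU_{t-1})\le2s_t^2\max(16,U_{t-1}). \tag{7}
$$

Taking expectations gives the third claim. ∎

### B.3 The reconstructed loss

**Lemma 4.** *Let $D_m=1+\sum_{t\le m}\omega_t^3s_t^2$. For all $r>0$, Algorithm 1 satisfies*

$$
\mathbb P(\|\widetilde w_m\|_{W_m}>r)\le C\big(\sqrt{D_m}\,r^{-3}+r^{-1}\big).
$$

*Proof.* Fix $w\in\mathcal H$. Put $\rho=\|w-w^*\|_{W_m}$ and $X_t=\ell_t(w)-\ell_t(w^*)$. Integrating over the coin and $\xi_t$ gives

$$
\mathbb E[X_t\mid\mathcal F_t]=\int_{\theta_t}^{\theta_t+\tau_t}h_t(\xi)\,d\xi\in\big[\tfrac12\underline\mu\tau_t^2,\ \tfrac12\bar\mu\tau_t^2\big]. \tag{8}
$$

Since $\rho^2-4\le\sum\omega_t\tau_t^2\le\rho^2$, the function $\Lambda(w)=\sum\omega_t\mathbb E[X_t\mid\mathcal F_t]$ satisfies (5). In the same way,

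$$
\mathbb E[X_t^2\mid\mathcal F_t]\le2\sigma^2\Big|\int_{\theta_t}^{\theta_t+\tau_t}\frac{d\xi}{p_t(\xi)}\Big|\le2\pi\sigma^2|\tau_t|\Big(s_t+\frac{(|e_t|+|\tau_t|)^2}{s_t}\Big).
$$

The remainder $Z(w)=\sum\omega_t(X_t-\mathbb E[X_t\mid\mathcal F_t])$ is a sum of martingale differences. By Lemma 3,

$$
\mathbb EZ(w)^2\le C\sum_{t\le m}\omega_t^2|\tau_t|s_t+C\sum_{t\le m}\omega_t^2\frac{|\tau_t|^3}{s_t}.
$$

By Cauchy–Schwarz, the first sum is at most

$$
\Big(\sum\omega_t\tau_t^2\Big)^{1/2}\Big(\sum\omega_t^3s_t^2\Big)^{1/2}\le\rho\sqrt{D_m}.
$$

For the second sum, the weights are nonincreasing and at most one, so $\omega_tV_t\le W_m$. Lemma 3 gives

$$
\omega_t\tau_t^2\le\omega_ts_t^2\|w-w^*\|_{V_t}^2\le s_t^2\rho^2 . \tag{9}
$$

Thus $\omega_t|\tau_t|/s_t\le\rho$, and the second sum is at most $\rho^3$.

Lemma 2(b) now gives the claim for $r\ge4A$. Smaller $r$ are covered by enlarging $C$. ∎

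**Proof of Theorem 2(i).** Lemmas 3 and 4 give (2). Thus $\rho=\|\widetilde w_m\|_{V_m}=O_P((\log m)^{1/6})$, and $\|\widetilde w_m\|^2\le\rho^2/\lambda_{\min}(m)$.

For $S_m=\sum_{t\le m}x_tG_t(\theta_t)$, orthogonality of martingale differences gives $\mathbb E\|S_m\|_{V_m^{-1}}^2\le\sigma^2d$. If $g_2\le\bar\mu$, Taylor's formula gives

$$
m(F_m-\mathcal L_m^*)\le\rho\,\|S_m\|_{V_m^{-1}}+\bar\mu\rho^2/2 , \tag{10}
$$

which proves the forgetting bound. ∎

**Proof of Theorem 3(i).** In the next two formulas, read $\omega_{m+1}$ as $0$. We have $W_m\ge\sum_{t\le m}(\omega_t-\omega_{t+1})V_t$. Summation by parts and concavity give

$$
\lambda_{\min}(W_m)\ge c_0\sum_{t=2}^m\omega_t\big[\phi(\log t)-\phi(\log(t-1))\big]\ge c_0(\mathcal I_m-1).
$$

Since also $W_m\ge I$, we get $\lambda_{\min}(W_m)\ge c\,\mathcal I_m$.

By Lemma 3, $\sum_{t\le k}s_t^2\le C\sum_{t\le k}1/t$ for every $k$. Summation by parts against the nonincreasing sequence $\omega_t^3$ gives $D_m\le C\mathcal I_m$. Lemma 4 yields $\|\widetilde w_m\|_{W_m}=O_P(\mathcal I_m^{1/6})$, and so $\|\widetilde w_m\|=O_P(\mathcal I_m^{-1/3})$.

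Now let $m_j$ be the first $m$ with $\mathcal I_m\ge2^j$, so that $\mathcal I_{m_j}\le2^j+1$. At $m_j$, apply Lemma 4 with $r=j^{1/2}2^{j/6}$. The failure probabilities are $O(j^{-3/2})$. By the Borel–Cantelli lemma, $\|\widetilde w_{m_j}\|^2=O(j2^{-2j/3})$ almost surely. The claim follows because $\mathcal I_m<2^{j+1}$ for $m<m_{j+1}$. ∎

### B.4 Proof of Proposition 1

Take $\omega_t\equiv1$ and modify Algorithm 1 in two ways.

*A coarse starting point.* Add a second pilot $u_t'$, updated like $u_t$ but with $V_t$ in place of $\widetilde P_t$. At each stage, choose uniformly among three actions: update the first pilot, update the second at its own prediction, or make the Cauchy query. Replace the gain $\underline\mu^{-1}$ by $3/(2\underline\mu)$, and the factor $2$ in $\ell_t$ by $3$. Lemmas 3 and 4 change only in their constants.

The calculation for (6), without discounting, gives $\mathbb E\|u_m'-w^*\|_{V_m}^2\le C\log m$. Start the search from $v_J=u_m'$ at level $J=\lceil\log_2\log m\rceil$. The starting condition of Lemma 2(a) then holds with probability $1-o(1)$.

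*Polynomial summaries.* Let $R=\log^2m$, $n=\lceil\log^{18}m\rceil$ and $B_t=[\hat y_t-Rs_t,\hat y_t+Rs_t]$. Let $K_t(\cdot,\xi)$ be the degree-$n$ Bernstein polynomial on $B_t$ of the function $\mathbf 1\{\xi\le\cdot\}$.

For $a\in B_t$ we have $K_t(a,\xi)=\mathbb P(\xi\le Y)$, where $Y$ is a binomial variable rescaled to $B_t$ with mean $a$. Hence

$$
\int_{B_t}\big|K_t(a,\xi)-\mathbf 1\{\xi\le a\}\big|\,d\xi=\mathbb E|Y-a|\le Rs_t/\sqrt n . \tag{11}
$$

If the Cauchy query is made and $\xi_t\in B_t\cap[-2,2]$, replace $\ell_t(w)$ by $3G_t(\xi_t)K_t(x_t^\top w,\xi_t)/p_t(\xi_t)$. Otherwise discard $\ell_t$. The running sum is a polynomial of degree at most $n$ in $d$ variables, which gives the memory bound.

*The error.* By (6), $U_t+C\sum_{t<i\le m}s_i^2$ is a nonnegative supermartingale. The maximal inequality gives $\max_{t\le m}U_t\le\log^2m$ with probability $1-o(1)$. On this event and for large $m$, (7) and (9) show that $x_t^\top w\in B_t$ for all $t\le m$ and all $w\in T=\bigcup_{j<J}T_j$. The discarded terms are then constant on $T$.

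Fix $w\in T$. Let $\Delta_t$ be the change made to a retained term, multiplied by the $\mathcal F_t$-measurable indicator $\mathbf 1\{x_t^\top w\in B_t\}$. Set $\Delta_t=0$ for discarded terms. On $B_t\cap[-2,2]$ we have $|h_t|\le\bar\mu(|e_t|+Rs_t)$ and $1/p_t\le2\pi R^2s_t$. The integrand in (11) is at most one. So (11) and Lemma 3 give

$$
\mathbb E\big|\mathbb E[\Delta_t\mid\mathcal F_t]\big|\le CR^2s_t^2/\sqrt n,\qquad \mathbb E\Delta_t^2\le CR^3s_t^2/\sqrt n .
$$

It follows that $\mathbb E|\sum_t\Delta_t|\le C/\log m$. Since $|T|=O(\log\log m)$, with probability $1-o(1)$ these sums have modulus at most $1$ for all $w\in T$.

Together with Lemma 2(b) for the unmodified sum, this verifies the hypothesis of Lemma 2(a), except with the probability in (2) plus $o(1)$. ∎

### B.5 Proof of Theorem 4

Let $q_t=x_t^\top V_{t-1}^{-1}x_t$. We first show that $\sum_tq_t^{3/2}\le C$, by the usual counting argument (cf. Lattimore and Szepesvári, 2020, Chapter 19).

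Take any set of $n$ indices. Deleting all other features can only increase the corresponding $q_t$, which remain at most $4$. Since $q\le3\log(1+q)$ on $[0,4]$, telescoping determinants bounds their sum by $3d\log(1+4n)$. The $n$-th largest $q_t$ is therefore at most $3d\log(1+4n)/n$, and the $3/2$ powers of these bounds are summable.

We now prove by induction on $m$ that

$$
\mathbb P(\|\widetilde w_m\|_{V_m}>r)\le K/r^2\quad\text{for all }r>0,
$$

for a large constant $K\ge16A^2$. The case $m=0$ is immediate. For $t\le m$, the induction hypothesis gives $\mathbb E\|\widetilde w_{t-1}\|_{V_{t-1}}^{3/2}\le4K^{3/4}$. Since $|e_t|\le4$,

$$
\mathbb Ee_t^2\le2\,\mathbb E|e_t|^{3/2}\le8K^{3/4}q_t^{3/4}.
$$

The difference $X_t=\ell_t(w)-\ell_t(w^*)$ again satisfies (8). By Assumptions 2–3,

$$
\mathbb E[X_t^2\mid\mathcal F_t]\le2\sigma^2\tau_t^2+8\sigma^2|\tau_t|(|e_t|+|\tau_t|)^2\le C(\tau_t^2+|\tau_t|e_t^2).
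$$

Define $Z$ as in Lemma 4 with unit weights, and let $\rho=\|w-w^*\|_{V_m}$. Cauchy–Schwarz gives $\mathbb EZ(w)^2\le C(\rho^2+K^{3/4}\rho)$, with $C$ independent of $K$.

For $r\ge\sqrt K$, Lemma 2(b) bounds the tail by $C(1+K^{1/4})/r^2$. This is at most $K/r^2$ when $K$ is large. For $r<\sqrt K$ the claim is trivial, so the induction closes.

The forgetting bound follows from (10). For almost sure convergence, take $r=j$ at the first time $\lambda_{\min}(m)\ge2^j$, and apply the Borel–Cantelli lemma. ∎

## Appendix C. Proof of Theorem 1

**Construction.** Write $\nu=\mu^2$. Let $b_t=c_p(\log(t+1))^p$ and $a_t=b_t/\sqrt t$, with $c_p>0$ small enough that $a_t\le1$ for all $t$. Take $x_t=(1,a_t)^\top$. Then

$$
\sum_{t\le m}a_t\asymp\sqrt m\,b_m,\qquad \sum_{t\le m}a_t^2\asymp b_m^2\log m .
$$

Comparing the determinant and trace of $V_m$ gives $\lambda_{\min}(m)\asymp b_m^2\log m$.

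Let $e_t=x_t^\top w_{t-1}$, which is determined by the earlier noise. Give $z_t$ an independent fair sign. Let $|z_t|=2\pi$ if $\sin e_t\ge0$, and $|z_t|=\pi$ otherwise. Then $G_t(0)=-z_t$ has conditional mean zero, so Assumptions 1–3 hold. The gradient used by (1) is

$$
G_t(e_t)=e_t+\tfrac12|\sin e_t|-z_t .
$$

We must show that the event $E=\{b_m\|w_m\|\to0\}$ has probability zero.

**Step 1: three almost sure facts.** Let $U_t=\|w_t\|_{Q_t}^2$. The gradients are bounded, $e_th_t(e_t)\ge e_t^2/2$, and $\nu<1$. The calculation for (6) therefore gives

$$
\mathbb E[U_t\mid\mathcal F_t]\le U_{t-1}+Cx_t^\top Q_t^{-1}x_t .
$$

The partial sums of the last term are $O(\log t)$. By supermartingale convergence, $U_t/(\log(t+1))^{3/2}$ has a finite limit. Hence

$$
U_t=o(\log^2t). \tag{12}
$$

Put $\Gamma_m=b_m\log m$. Since $\sum_{t\ge2}a_t^2/\Gamma_t^2<\infty$, martingale convergence and Kronecker's lemma give

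$$
\sum_{t\le m}a_tz_t=o(\Gamma_m). \tag{13}
$$

Finally, let $\zeta_t=t^{-1/2}\sum_{i\le t}z_i$. We have $|\zeta_t-\zeta_{t-1}-z_t/\sqrt t|\le|\zeta_{t-1}|/t$. For large $t$, we also have $1/t\le1-\cos(z_t/\sqrt t)\le20/t$. The addition formula and $\cos\zeta\ge1-|\zeta|$ yield

$$
\cos\zeta_t-\cos\zeta_{t-1}\le-\frac1t+\frac{21|\zeta_{t-1}|}t-\sin\zeta_{t-1}\sin\frac{z_t}{\sqrt t}.
$$

The last terms are martingale differences with variance $O(1/t)$, so their sum up to $m$ is $o(\log m)$. The left side telescopes to a bounded quantity. Therefore

$$
\liminf_{m\to\infty}\frac1{\log m}\sum_{t\le m}\frac{|\zeta_t|}t\ge\frac1{21}. \tag{14}
$$

Fix a sample path in $E$ on which (12)–(14) hold. We derive a contradiction.

**Step 2: the signed prediction errors are small.** On this path $w_t\to0$, so the projection is eventually inactive. For large $t$, the vector $Y_t=Q_tw_t$ then satisfies

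$$
Y_t-Y_{t-1}=x_t(z_t-f_t),\qquad f_t=(1-\nu)e_t+\tfrac12|\sin e_t| . \tag{15}
$$

Since $w_{t,2}=o(1/b_t)$,

$$
Y_{t,1}=(1+\nu t)w_{t,1}+o(\sqrt t)=(1+\nu t)e_{t+1}+o(\sqrt t). \tag{16}
$$

By (12), $|Y_{t,1}|\le\sqrt{(1+\nu t)U_t}=o(\sqrt t\log t)$. Hence $w_{t,1}=o(\log t/\sqrt t)$, and

$$
Y_{m,2}=\nu w_{m,1}\sum_{t\le m}a_t+w_{m,2}\Big(1+\nu\sum_{t\le m}a_t^2\Big)=o(\Gamma_m). \tag{17}
$$

By (15), the increments of $Y_{t,2}$ are eventually $a_t$ times those of $Y_{t,1}$. Summation by parts gives

$$
Y_{m,2}=a_mY_{m,1}+\sum_{t<m}(a_t-a_{t+1})Y_{t,1}+O(1).
$$

Here $a_mY_{m,1}=o(\Gamma_m)$ and $a_t-a_{t+1}=(1+o(1))a_{t+1}/(2t)$. Let $M_m=\sum_{t\le m}a_t|e_t|$. Substituting (16) and (17), we obtain

$$
\sum_{t\le m}a_te_t=o(\Gamma_m+M_m). \tag{18}
$$

**Step 3: the absolute prediction errors are small.** The second coordinate of (15), with (13) and (17), gives $\sum_{t\le m}a_tf_t=o(\Gamma_m)$. Since $|\sin e|\ge|e|/3$ for $|e|\le2$, (18) gives

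$$
\frac{M_m}6\le\sum_{t\le m}a_tf_t-(1-\nu)\sum_{t\le m}a_te_t=o(\Gamma_m+M_m).
$$

Thus $M_m=o(\Gamma_m)$. On $\sqrt m<t\le m$ we have $b_t\asymp b_m$, so the sum of $|e_t|/\sqrt t$ over this range is $o(\log m)$. Adding the ranges that end at $m,m^{1/2},m^{1/4},\dots$ gives

$$
\sum_{t\le m}|e_t|/\sqrt t=o(\log m). \tag{19}
$$

**Step 4: contradiction.** Use the first coordinate of (15), together with (16) and $|f_t|\le2|e_t|$. This gives

$$
\Big|\sum_{i\le t}z_i\Big|\le(1+\nu t)|e_{t+1}|+2\sum_{i\le t}|e_i|+o(\sqrt t).
$$

Multiply by $t^{-3/2}$ and sum over $t\le m$. Since $\sum_{t\ge i}t^{-3/2}\le3/\sqrt i$, (19) yields $\sum_{t\le m}|\zeta_t|/t=o(\log m)$. This contradicts (14), so $\mathbb P(E)=0$. ∎
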